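\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\thp}{\textsc{2-hop}}
\newcommand{\mhp}{\textsc{Multihop}}

\title{Pigeonholing the Pigeons:\\ Short Hardness Proofs for the Carrier Pigeon Internet Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carrier pigeon flies once, and only to its home. Bentert, Kutten, Melnyk, Milentijevi\'c, and Schmid asked how few pigeons can serve a given set of communication demands. They proved that this problem is NP-hard, both when a message may use at most two pigeons (2-hop) and when it may use any number (multihop).

We give short, self-contained proofs of both parts of their result. For the 2-hop variant, we reduce from \textsc{Dominating Set} with a two-node gadget, whose correctness follows from one use of the pigeonhole principle. This shows hardness even for acyclic demand graphs of out-degree at most two. For the multihop variant, we look at the last delivery on a cycle of demands. This yields the known formula of Bellitto et al.\ for the optimum, and hence hardness, without induction and without rearranging any flights.
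\end{abstract}

\section{Introduction}

Pigeons have had an Internet specification since 1990~\cite{rfc}, but their complexity theory is recent. In the model of Bentert et al.~\cite{pigeon}, an operator knows in advance who will write to whom. She breeds and places her birds accordingly, and each bird then makes a single flight with as much mail as she likes. Since mail can change birds on the way, good planning saves pigeons. The main result of~\cite{pigeon} is that optimal planning is NP-hard, whether a message may change birds only once (\thp, their Theorem~4) or arbitrarily often (\mhp, their Theorem~6).

A result about pigeon post should have a proof that a pigeon can lift. This paper provides one.

\paragraph*{Our Contributions}
We reprove both hardness statements, assuming only that \textsc{Dominating Set} and \textsc{Vertex Cover} are NP-hard. Table~\ref{tab:summary} compares the proofs.

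For \thp, the only earlier proof we know is the reduction from \textsc{3SAT} in~\cite{pigeon}. It forces certain flights by attaching many identical \emph{arms} to them, and it routes further demands to a special node. We take both ideas from there, and our arm is a part of theirs. Their analysis distributes half-integral scores over nodes and gadgets, and then goes through the ways of serving an arm cheaply. We need neither step. Almost all arm nodes release just one pigeon, so some arm receives pigeons only from such nodes, and the flights of that arm can be read off directly. Starting from \textsc{Dominating Set} also removes the variable and clause gadgets. The resulting demand graphs are acyclic and have out-degree at most two. Neither property holds in the original reduction.

For \mhp, the proof in~\cite{pigeon} rearranges an optimal solution, flight by flight, into a single walk. The simplest earlier proof we know is due to Bellitto et al.~\cite{sparse}, who work with temporal digraphs. They show that the optimum is $n-c+f$ for a demand graph with $n$ nodes, $c$ weakly connected components, and a minimum feedback vertex set of size $f$. Their lower bound relates the strong components of a solution to those of its reachability graph. It then proceeds by induction, deleting the earliest arc inside a strong component. The formula is theirs; our contribution is a direct proof of the lower bound. We name the feedback vertex set outright: it consists of the destinations of those flights whose endpoints were already connected.

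\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\hline
 & Earlier proofs & This paper \\ \hline
\thp: reduction from & \textsc{3SAT}~\cite{pigeon} & \textsc{Dominating Set} \\
\thp: one arm & 3 nodes, 6 demands~\cite{pigeon} & 2 nodes, 3 demands \\
\thp: analysis & scores and case distinction~\cite{pigeon} & pigeonhole principle \\ \hline
\mhp: lower bound & rearrangement into a walk~\cite{pigeon}; & last delivery on a cycle \\
 & induction via strong components~\cite{sparse} & \\ \hline
\end{tabular}
\caption{Comparison of the proofs.}
\label{tab:summary}
\end{table}

\paragraph*{Further Related Work}
When all pairs must communicate, \mhp{} is the one-way gossip problem, whose optimum is $2n-2$~\cite{hs}. The equivalence between \mhp{} and the directed problem of~\cite{sparse} is noted in~\cite{undirected}, where the version with two-way connections is shown to be NP-complete.

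Two of our ingredients are familiar from elsewhere. \textsc{Dominating Set} is a standard source of hardness for adding edges so as to reach distance two; see, e.g.,~\cite{ng}. Classifying edges by whether earlier edges already connect their endpoints is the test in Kruskal's algorithm~\cite{kruskal}, here with flight times as weights.

\section{Model}

We use the model of~\cite{pigeon}. The input is a directed \emph{demand graph} $G_D=(V,E_D)$ without loops, with $n=|V|$ nodes. Its edges are called \emph{demands}. We write $S$ for the set of nodes with an outgoing demand (the \emph{sources}) and $D$ for the set of nodes with an incoming demand (the \emph{destinations}).

A pigeon released at $u\in V$ with home $v\in V\setminus\{u\}$ makes the \emph{flight} $u\to v$. Any two distinct nodes may be joined by a flight, also repeatedly. A \emph{schedule} is a finite sequence of flights, listed in order of time. Simultaneous flights can be listed in any order, since neither can relay the mail of the other. A \emph{route} for a demand $(u,v)$ is a subsequence of the schedule of the form
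\[
u=w_0\to w_1,\quad w_1\to w_2,\quad\dots,\quad w_{\ell-1}\to w_\ell=v .
\]
A schedule is a \mhp{} solution if every demand has a route. It is a \thp{} solution if every demand has a route with $\ell\le 2$. The decision variants ask whether there is a solution whose number of flights is within a given budget.

A \emph{feedback vertex set} of $G_D$ is a set of nodes that meets every directed cycle. In an undirected graph, a \emph{vertex cover} is a set of vertices that meets every edge, and a \emph{dominating set} is a set that contains each vertex or one of its neighbors. Given a simple graph and an integer $k$, it is NP-hard to decide whether there is a vertex cover of size at most $k$, and likewise for dominating sets~\cite[problems GT1 and GT2]{gj}.

\section{Theoretical Results}

In both variants, a flight must leave every source and a flight must enter every destination. As observed in~\cite{pigeon}, this already gives a $2$-approximation. We recall their argument for completeness; the hardness proofs do not depend on it.\footnote{Theorem~3 of~\cite{pigeon} states a sharper count, in which the maximum degree of each component is subtracted from $|S|+|D|$. That count does not hold in general. For the complete demand graph on four nodes it gives $4+4-6=2$ pigeons, whereas Lemma~\ref{lem:last} shows that six are needed.}

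\begin{proposition}[\cite{pigeon}]
\thp{} and \mhp{} have a polynomial-time $2$-approximation.
\end{proposition}

\begin{proof}
Fix a node $v$. Send a pigeon to $v$ from every other source, and afterwards from $v$ to every other destination. This is a \thp{} solution with at most $|S|+|D|$ flights, and every solution has at least $\max(|S|,|D|)$ flights.
\end{proof}

\subsection{\thp{} Solution}

Suppose that we could force a flight in both directions along every edge of a graph. The cheapest way to let every vertex reach a new node $z$ in two hops would then be to fly to $z$ from a minimum dominating set. The following reduction forces these flights.

\begin{theorem}\label{thm:two}
The decision variant of \thp{} is NP-hard, even for acyclic demand graphs in which every node has at most two outgoing demands.
\end{theorem}

\begin{proof}
Let $(G=(U,E),k)$ be an instance of \textsc{Dominating Set}, where we may assume $0\le k\le |U|$. Let $A$ be the set of ordered pairs $(a,b)$ with $\{a,b\}\in E$, and put $r=|A|+k$. We build $G_D$ as follows.
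\begin{itemize}
\item The \emph{public} nodes are the vertices in $U$ and one more node $z$. There is a demand $(u,z)$ for every $u\in U$.
\item Every $(a,b)\in A$ gets $4r+1$ \emph{arms}. An arm consists of two new \emph{private} nodes $p$ and $q$, with the demands $(p,q)$, $(p,a)$, and $(q,b)$; see Figure~\ref{fig:arm}.
\end{itemize}
The budget is $N+r$, where $N$ is the number of private nodes. The construction takes polynomial time. Every node has at most two outgoing demands. All demands point forward in the order $p$-nodes, $q$-nodes, $U$, $z$, so $G_D$ is acyclic.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth, v/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
\begin{scope}
\node[v] (p) at (0,0) {$p$};
\node[v] (q) at (1.6,0) {$q$};
\node[v,fill=black!10] (a) at (3.2,0) {$a$};
\node[v,fill=black!10] (b) at (4.8,0) {$b$};
\draw[->,dashed] (p) -- (q);
\draw[->,dashed] (p) to[bend left=35] (a);
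\draw[->,dashed] (q) to[bend right=35] (b);
\end{scope}
\begin{scope}[xshift=7.2cm]
\node[v] (p2) at (0,0) {$p$};
\node[v] (q2) at (1.6,0) {$q$};
\node[v,fill=black!10] (a2) at (3.2,0) {$a$};
\node[v,fill=black!10] (b2) at (4.8,0) {$b$};
\draw[->,thick] (p2) -- node[above] {\small 1} (q2);
\draw[->,thick] (q2) -- node[above] {\small 2} (a2);
\draw[->,thick] (a2) -- node[above] {\small 3} (b2);
\end{scope}
\end{tikzpicture}
\caption{The demands of one arm of $(a,b)$ (left) and the flights that serve them, labeled by round (right). Public nodes are shaded.}
\label{fig:arm}
\end{figure}

($\Rightarrow$) Let $X$ be a dominating set with $|X|\le k$. We fly in four rounds: $p\to q$ for every arm, then $q\to a$ for every arm, then $a\to b$ for every $(a,b)\in A$, and finally $x\to z$ for every $x\in X$. These are $N+|A|+|X|\le N+r$ flights. In each arm, $(p,q)$ is served directly, $(p,a)$ via $q$, and $(q,b)$ via $a$. A demand $(u,z)$ is served directly if $u\in X$, and via a neighbor in $X$ otherwise.

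($\Leftarrow$) Consider a \thp{} solution with at most $N+r$ flights. Every private node is a source, so at least one flight leaves it. Call a node \emph{quiet} if it is private and exactly one flight leaves it, and \emph{busy} otherwise.

\emph{Few flights leave busy nodes.} Let $s$ be the number of busy private nodes. At least $N+s$ flights leave private nodes, so $s\le r$. Exactly $N-s$ flights leave quiet nodes, so at most $r+s\le 2r$ flights leave busy nodes.

\emph{Every $(a,b)\in A$ is flown.} The flights leaving busy nodes have at most $4r$ endpoints in total. By the pigeonhole principle, some arm $\{p,q\}$ of $(a,b)$ contains none of these endpoints. Thus $p$ and $q$ are quiet, and every flight into $q$ comes from a quiet node.

Let $p\to w$ be the only flight leaving $p$. Because of the demand $(p,q)$, either $w=q$ or there is a flight $w\to q$. In both cases $w$ is quiet, and in particular $w\ne a$. Because of the demand $(p,a)$, the only flight leaving $w$ is therefore $w\to a$. This rules out a flight $w\to q$, so $w=q$. Now the only flight leaving $q$ is $q\to a$, and the demand $(q,b)$ forces a flight $a\to b$.

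\emph{The remaining flights give a dominating set.} Let $X$ be the set of all $x\in U$ that have a flight $x\to y$ with $(x,y)\notin A$. At least $N$ flights leave private nodes, and at least $|A|$ further flights follow pairs in $A$. Hence $|X|\le r-|A|=k$. If $u\in U\setminus X$, then all flights leaving $u$ go to neighbors of $u$ in $G$. The route for $(u,z)$ is therefore $u\to x\to z$ for a neighbor $x$ of $u$, and $x\in X$ since $(x,z)\notin A$. So $X$ is a dominating set.
\end{proof}

If every node has at most one outgoing demand, then one direct flight per demand is optimal. The bound of two in Theorem~\ref{thm:two} thus cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.

\subsection{\mhp{} Solution}

Let $c$ be the number of weakly connected components of $G_D$, including isolated nodes, and let $f$ be the minimum size of a feedback vertex set of $G_D$. The next lemma is the lower bound of~\cite{sparse}, with a new proof.

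\begin{lemma}\label{lem:last}
Every \mhp{} solution has at least $n-c+f$ flights.
\end{lemma}

\begin{proof}
Add the flights in order of time, as undirected edges, to the edgeless graph on $V$. Call a flight \emph{closing} if its endpoints are already connected when it is added. Each other flight lowers the number of components by one. This number starts at $n$ and ends at no more than $c$, because the endpoints of every demand become connected. So at least $n-c$ flights are not closing.

It remains to find $f$ closing flights. For this, we show that the nodes entered by closing flights form a feedback vertex set. Take a directed cycle of $G_D$ and fix a route for each of its demands. Let $w\to v$ be the latest flight on any of these routes. It is the final flight of the route for a demand $(u,v)$ of the cycle. It lies on none of the other routes, since it would be their final flight too, and they do not end at $v$. Hence, before this flight, the other routes already connect $v$ around the cycle to $u$, and the rest of the route for $(u,v)$ connects $u$ to $w$. So $w\to v$ is closing, and it enters a node of the cycle.
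\end{proof}

The matching schedule is the walk from~\cite{pigeon}, combined with a topological order as in~\cite{sparse}.

\begin{theorem}\label{thm:multi}
An optimal \mhp{} solution has exactly $n-c+f$ flights. The decision variant of \mhp{} is NP-hard.
\end{theorem}

\begin{proof}
Let $F$ be a minimum feedback vertex set. For each weakly connected component $C$, list the nodes of $C\cap F$, then the nodes of $C\setminus F$ in topological order, and then the nodes of $C\cap F$ again. As $F$ is minimum, $C\setminus F$ is nonempty, so consecutive entries are distinct. Fly from each entry to the next, in this order. For every demand $(u,v)$ in $C$, some occurrence of $u$ precedes some occurrence of $v$, so the demand has a route. The number of flights is $\sum_C(|C|+|C\cap F|-1)=n-c+f$, which is optimal by Lemma~\ref{lem:last}.

Given an instance $(G,k)$ of \textsc{Vertex Cover}, replace every edge of $G$ by two opposite demands. Each edge becomes a directed cycle of length two, so the feedback vertex sets of this demand graph are exactly the vertex covers of $G$. Thus $n-c+k$ flights suffice if and only if $G$ has a vertex cover of size at most $k$.
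\end{proof}

\section{Future Work}

On acyclic demand graphs, the two variants behave very differently: \mhp{} needs exactly $n-c$ pigeons by Theorem~\ref{thm:multi}, while \thp{} is NP-hard by Theorem~\ref{thm:two}. It would be interesting to know what happens for a fixed limit of three or more hops, which our proofs do not cover. A second question is how well \thp{} can be approximated. In our reduction, almost the entire budget is spent on the arms, so it gives no constant-factor lower bound.

\end{document}
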